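# Random-effects meta-analysis of counts: Validity of the Bartlett correction without large studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized linear mixed models (GLMMs) are used in meta-analysis because studies are small or events are rare, and the Bartlett correction is used because the number $K$ of studies is limited. Their combination has lacked a justification. The theory of the correction rests on Cramér's condition, which every count outcome violates, and the available argument for GLMMs requires large studies. This study shows that normal random effects remove the obstruction. For Poisson outcomes, the signed likelihood root has an Edgeworth expansion of every order at every parameter value with nondegenerate heterogeneity, uniformly over all study sizes. The Bartlett-corrected profile likelihood interval therefore has coverage error $O(K^{-2})$, and $r$ rounds of parametric bootstrap calibration give $O(K^{-r-1})$, with no randomization or continuity correction. For binomial outcomes, the same results hold up to a remainder that is almost exponentially small in the size of the larger studies, and this remainder cannot be omitted. We also determine how much heterogeneity is needed. In the Poisson model with between-study variance $K^{-\zeta}$, the worst-case error of the corrected statistic is $O(K^{-2})$ for $\zeta<1/4$, and is at least of order $K^{-1/2}$ for $1/4<\zeta<1/2$.

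**Keywords:** Bartlett correction, count data, Edgeworth expansion, generalized linear mixed model, meta-analysis.

## 1 Introduction

Profile likelihood intervals in random-effects meta-analysis tend to be too short when few studies are available. The Bartlett correction is intended to reduce their coverage error from order $K^{-1}$ to order $K^{-2}$ [1, 2]. When the studies are also small, or the events rare, a GLMM for the counts is preferred to the normal–normal model [3]. The objective of this study is to determine whether the correction keeps its accuracy in that setting.

Hanada and Sugimoto [4] proposed dividing the GLMM likelihood ratio statistic by a factor that Noma [5] had derived for the normal–normal model. They state an error of order $n^{-1/2}+K^{-2}$, where all study sizes grow in proportion to $n$. Three difficulties remain. First, the term $n^{-1/2}$ does not vanish for the small studies that motivate the GLMM. Second, Michael [6] has shown that the normal–normal factor omits a term of order $K^{-1}$. Third, the argument presupposes that the exact Bartlett correction has error $O(K^{-2})$ in the GLMM.

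The third difficulty is the fundamental one. The classical proofs [2, 7, 8] require Cramér's condition, which fails for all discrete distributions, and the conclusion can fail with it. In the common-effect Poisson model with equal exposures, the likelihood ratio is a function of the total count and has atoms of order $K^{-1/2}$, which no rescaling removes. Frydenberg and Jensen [9] gave numerical evidence that the correction need not improve the approximation for discrete data.

Existing relaxations of Cramér's condition do not settle the question. Partial Cramér conditions [10, 11] exclude purely discrete observations. Expansions for discrete nonlattice laws [12–14] require an arithmetic condition. It is known to hold for almost every placement of the atoms, but this says nothing about the atoms of a given score function, and a confidence interval must work at every parameter value. Recent refined asymptotics for GLMMs [15, 16] let the cluster sizes diverge.

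This study proves that the random effect itself supplies the missing smoothness. For Poisson GLMMs with any fixed number of arms, we establish Edgeworth expansions of all orders (Theorem 1) and the classical accuracy of the Bartlett correction and the iterated bootstrap (Theorem 2). The studies may be identical and may mostly have no events, or their sizes may be arbitrarily unbalanced. For binomial GLMMs, it is enough that a vanishing fraction of the studies have sizes slightly above $\log K$. We also locate the order of heterogeneity at which the correction breaks down (Theorem 3). To our knowledge, the rate $O(K^{-2})$ has not previously been established for a GLMM with discrete outcomes and bounded study sizes.

The proof has two main parts. We first show that high-order differences of the score, as a function of the count, take values on every small scale, so that the score cannot lie close to a lattice. This use of differences is inspired by the Weyl–van der Corput method [17]. We then show that smoothness is needed only in a narrow cone of directions around the efficient score, adapting the nonstationary phase argument used for wave front sets [18]. No nonsingularity assumption on the higher likelihood derivatives is then required, which makes uniformity in the study sizes possible.

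Section 2 describes the model and the key property of its score. Section 3 gives the main results, and Section 4 shows where they stop holding. Section 5 applies them to models in current use, and Section 6 concludes. All proofs are in the Appendix.

## 2 Random-effects meta-analysis under the GLMM for counts

### 2.1 Model and conditions

Each of $K$ independent studies reports counts $Y_k=(Y_{k1},\dots,Y_{kd})$ from $d$ arms. The linear predictor is
$$
\theta_k=o_k+X_k\beta+V_k,\qquad V_k\sim N_d(0,\Sigma(\gamma)),
$$
where the offset $o_k$ and the matrix $X_k$ are known, and $\gamma\mapsto\Sigma(\gamma)$ is linear and one-to-one. Both $\Sigma=\tau^2I$ and an unstructured covariance matrix are included. Given $\theta_k$, the counts are independent and follow one of the two models
$$
Y_{kz}\sim\mathrm{Poisson}(n_{kz}e^{\theta_{kz}}),\quad n_{kz}\ge1,
\qquad\text{or}\qquad
Y_{kz}\sim\mathrm{Bin}\Big(n_{kz},\frac{e^{\theta_{kz}}}{1+e^{\theta_{kz}}}\Big),\quad n_{kz}\ge2 .
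$$
Write $\omega=(\beta,\gamma)$, and let $l(\omega)$ be the marginal log-likelihood. We assume the following.

- **(C1)** The likelihood is maximized over a compact convex set $\Omega$ on which $\Sigma(\gamma)$ is positive definite. The true value lies in a compact subset $\Omega_0$ of its interior.
- **(C2)** For some $c_0>0$, we have $|o_k|+\|X_k\|\le1/c_0$ and $K^{-1}\sum_kX_k^TX_k\succeq c_0I$.

No upper bound or balance condition is imposed on the sizes $n_{kz}$.

The binomial results involve a remainder. Fix $\delta,\varepsilon\in(0,1)$. Let $\mathcal K$ be any set of at least $K^\delta$ studies with $|\mathcal K|^{-1}\sum_{k\in\mathcal K}X_k^TX_k\succeq c_0I$, and let $n_*$ be the smallest arm size in $\mathcal K$. Define
$$
\rho=\begin{cases}0&\text{for Poisson outcomes},\\ K^{-1/2}\exp(-n_*^{1-\varepsilon})&\text{for binomial outcomes}.\end{cases}
$$
Constants may depend on $\Omega,\Omega_0,\Sigma(\cdot),c_0,\delta,\varepsilon$, the statistic and the order of an expansion. They do not depend on $K$, the true value, the offsets, the covariates or the sizes.

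### 2.2 The score of a single study

For one study with $\theta\sim N_d(m,\Sigma)$, put $\nu=(m,\Sigma)$. Let $L(y;\nu)$ be the marginal probability of the counts $y$, let $\ell=\log L$, and let $D_v$ denote differentiation in $\nu$ in the direction $v$. Fix a compact convex set $\mathcal N$ of values of $\nu$ with $\Sigma$ positive definite.

**Lemma 1.** *Fix $M\ge1$, $\kappa\in(0,1/2)$ and $c_*>0$. There are constants $\lambda_0$ and $C$ with the following property. Let $\lambda\ge\lambda_0$ and $\nu\in\mathcal N$. Let the study be Poisson with arbitrary sizes, or binomial with all sizes at least $\lambda^{1+2\kappa}$. If*
$$
f(y)=D_v\ell(y;\nu)+\sum_{1\le|\alpha|\le M}e_\alpha\,\partial_\nu^\alpha\ell(y;\nu),\qquad c_*\le|v|\le1/c_*,\quad |e_\alpha|\le\lambda^{-2},
$$
*then*
$$
1-\big|E_\nu e^{\mathrm itf(Y)}\big|\ge\exp(-C\lambda/\log\lambda)\qquad\text{for }1/\lambda\le|t|\le e^\lambda .
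$$

The proof is given in Appendix A. With $\lambda$ proportional to $\log K$, each study reduces the modulus of the characteristic function by a fraction $K^{-o(1)}$, at frequencies up to any fixed power of $K$. The combined effect of $K^\delta$ studies is as useful as Cramér's condition.

## 3 Profile likelihood interval estimation with Bartlett correction

### 3.1 Edgeworth expansions under the GLMM

Let $\beta_1$ be the parameter of interest. Let $\hat\omega$ be the maximum likelihood estimator, and let $\tilde\omega$ be the constrained estimator under $\beta_1=\beta_1^0$. The likelihood ratio statistic and its signed root are
$$
T=2\{l(\hat\omega)-l(\tilde\omega)\},\qquad R=\operatorname{sign}(\hat\beta_1-\beta_1^0)\sqrt T .
$$
Under $P_\omega$, statistics are always evaluated at the true value of $\beta_1$.

A quantity is *negligible* if it is $O(K^{-A})$ for every $A$. An event holds *with overwhelming probability* if its complement has negligible probability, uniformly on compact subsets of the interior of $\Omega$. A function of $\omega$, which may depend on $K$ and the design, is *smooth* if it and its derivatives of each order are bounded uniformly in $K$ and the design.

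Let $Z$ have the coordinates $K^{-1/2}\{\partial^\alpha l(\omega)-E_\omega\partial^\alpha l(\omega)\}$, $|\alpha|\ge1$. We call a statistic $S$ *regular* if, for every $N$,
$$
\Big|S-\sum_{i=0}^NK^{-i/2}Q_i(Z)\Big|\le K^{-N/2}\quad\text{with overwhelming probability}.\tag{1}
$$
Here each $Q_i$ is a polynomial in finitely many coordinates, with smooth coefficients, and $Q_i(-Z)=(-1)^{i+1}Q_i(Z)$. The leading term $Q_0(Z)=a^TZ$ is a linear combination of the score coordinates and has variance one.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Theorem 1.** *Assume (C1) and (C2), and let $S$ be regular. There are polynomials $p_i(x;\omega)$ with smooth coefficients and $p_i(-x;\omega)=(-1)^{i+1}p_i(x;\omega)$ such that, for every $N$,*
$$
\sup_{\omega\in\Omega_0}\sup_x\Big|P_\omega(S\le x)-\Phi(x)-\sum_{i=1}^{N-1}K^{-i/2}p_i(x;\omega)\phi(x)\Big|\le C\,(K^{-N/2}+\rho).
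$$
*The signed root $R$ is regular, and its second polynomial is $p_2(x;\omega)=-b(\omega)x/2$ for a smooth function $b$. Moreover, $E_\omega T=1+b(\omega)/K+O(K^{-2})$.*

The function $b$ is Lawley's coefficient [1], computed for the GLMM with all nuisance parameters included.

### 3.2 Bartlett correction and higher-order calibration

The Bartlett-corrected statistic is
$$
T_{BC}=\frac{T}{1+b(\tilde\omega)/K}.
$$
Its denominator is positive once $K$ exceeds a constant. The bootstrap version $T/E_{\tilde\omega}T$ [19] requires no likelihood derivatives.

For higher accuracy we use Beran's prepivoting [20]. Put $U_0=2\Phi(|R|)-1$, and define recursively
$$
F_r(u;\omega)=P_\omega(U_r\le u),\qquad U_{r+1}=F_r(U_r;\tilde\omega).
$$
Thus $1-U_1$ is the parametric bootstrap $p$-value. All these statistics are nonrandomized functions of the counts. Write $x_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 2.** *Under (C1) and (C2), the following hold uniformly in $\omega\in\Omega_0$, in $\alpha\in(0,1)$ and in the study sizes.*

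*(i) The confidence set $\{\beta_1^0:T_{BC}\le x_\alpha^2\}$ has coverage probability $1-\alpha+O(K^{-2}+\rho)$. The same is true with $T/E_{\tilde\omega}T$ in place of $T_{BC}$.*

*(ii) For every $r\ge0$, the set $\{\beta_1^0:U_r\le1-\alpha\}$ has coverage probability $1-\alpha+O(K^{-r-1}+\rho)$.*

*(iii) If $b$ is replaced in $T_{BC}$ by another smooth function $b^*$, the coverage probability is*
$$
1-\alpha+\frac{b^*(\omega)-b(\omega)}{K}\,x_\alpha\phi(x_\alpha)+O(K^{-2}+\rho).
$$

The proofs of both theorems are given in Appendix C. For Poisson outcomes $\rho=0$, so discreteness costs nothing at any polynomial order in $K$, however small the studies are.

## 4 Limits of the correction

### 4.1 The amount of heterogeneity required

Theorem 2 fails in the common-effect model, so some heterogeneity is necessary. One might expect the threshold to be $\tau^2\asymp K^{-1/2}$, above which the estimate of $\tau^2$ stays away from zero. The actual threshold is larger.

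Consider the Poisson model with $d=1$, $n_k=1$ and $\theta_k\sim N(\beta,\tau^2)$. Maximize the likelihood over $(\beta,\tau^2)\in[\beta_-,\beta_+]\times[0,\tau_+^2]$, and let $I$ be a compact interval of positive length in $(\beta_-,\beta_+)$. Define the worst-case error
$$
\mathcal E_K(\zeta)=\sup_{\beta\in I}\ \sup_{0<\alpha<1}\big|P_{\beta,\,\tau^2=K^{-\zeta}}(T_{BC}\le x_\alpha^2)-(1-\alpha)\big| .
$$

**Theorem 3.** *If $0<\zeta<1/4$, then $\mathcal E_K(\zeta)=O(K^{-2})$. If $1/4<\zeta<1/2$, then $\liminf_{K\to\infty}K^{1/2}\mathcal E_K(\zeta)>0$.*

For small $\tau^2$, the efficient score differs from a quadratic polynomial in the count by $O(\tau^4)$. This deviation smooths the sum of the scores only when $K\tau^8$ is large. In the second range of Theorem 3, heterogeneity is detected with probability tending to one, and the correction nevertheless fails.

### 4.2 The binomial remainder

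**Proposition 1.** *Let $d=1$, and let all studies be binomial with the same offset, covariates and fixed size $n$. Every statistic that is invariant under permutations of the studies has an atom of mass at least $c_nK^{-n/2}$, where $c_n>0$.*

Hence $\rho$ cannot be omitted. Without it, Theorem 2(i) would be false for $n\le3$, and Theorem 2(ii) would be false for $n<2r+2$.

## 5 Consequences for models in current use

### 5.1 Poisson outcomes

Meta-regression of incidence rates corresponds to $d=1$, with $n_k$ the person-time. Rate ratios with correlated arm effects correspond to $d=2$. In both cases Theorem 2 holds with no remainder. Studies without events are retained, and the covariates may be constant or binary.

### 5.2 Binomial outcomes

The case $d=2$ includes the model with independent arm effects used in [4] and the bivariate model for sensitivity and specificity [21]. If $n_*\ge(\log K)^{1+\varepsilon'}$ for some $\varepsilon'>0$, then $\rho$ is negligible for a small enough choice of $\varepsilon$.

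This condition does not require the typical study to grow. Suppose that single-arm sizes in an intercept-only model are drawn independently from a fixed distribution with a lognormal or Pareto tail. Almost surely, $K^{1-o(1)}$ of them exceed $(\log K)^2$. The binomial model then has the same orders of accuracy as the Poisson model.

### 5.3 The simplified Bartlett correction

When the within-study variances entering the factor of [4] are set to a common value, that factor equals $1+2/K$.

**Corollary 1.** *Let $d=1$, $\theta_k\sim N(\beta,\tau^2)$ and $n_k=n$, and assume (C1). Then $b(\omega)=b_n(\omega)$ does not depend on $K$, and $b_n(\omega)\to3/2$ as $n\to\infty$. The interval based on $T/(1+2/K)$ has coverage probability*
$$
1-\alpha+\frac{2-b_n(\omega)}{K}\,x_\alpha\phi(x_\alpha)+O(K^{-2}+\rho).
$$

The discrepancy found in the Gaussian model [6] thus persists for counts. When the studies are large and $\rho=o(K^{-1})$, the simplified interval is conservative, with error of exact order $K^{-1}$.

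## 6 Conclusion

Normal random effects make the classical higher-order likelihood theory valid for count outcomes. This holds for Poisson studies of all sizes, and for binomial studies under a nearly logarithmic condition on the larger ones. The rate $O(K^{-2})$ is obtained from the Bartlett factor of the GLMM itself or from its bootstrap version.

The results are asymptotic in $K$, and their constants are not explicit, so they do not give a numerical guarantee for a particular small meta-analysis. The exact order of the binomial remainder and the behavior at $\tau^2\asymp K^{-1/4}$ remain open.

# Appendix

Appendix A proves Lemma 1. Appendix B gives likelihood estimates that are uniform in the study sizes. Appendix C proves the remaining results. The letters $c,C$ denote positive constants that may change between occurrences. We may assume that $K$ is large.

## A Proof of Lemma 1

Let $\lambda$ be large, and write $O^*(\cdot)$ for a bound that holds up to a fixed power of $\log\lambda$. Put $B_z=\max(\lambda^{1+\kappa},\lambda^{-\kappa}n_z)$, so that $B_z=\lambda^{-\kappa}n_z$ in the binomial case. Define
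$$
\mathcal B=\prod_z[B_z,2B_z],\qquad \mathcal D=\{y\in\mathbb C^d:\operatorname{Re}y_z\ge B_z/\lambda,\ |y_z|\le20B_z\text{ for all }z\}.
$$
Let $\hat\theta_z=\log y_z-\log n_z$ in the Poisson case, and $\hat\theta_z=\log y_z-\log(n_z-y_z)$ in the binomial case. On $\mathcal D$ we have $\operatorname{Re}y_z\ge\lambda^\kappa$ and $\hat\theta=O(\log\lambda)$. In the binomial case we also have $\operatorname{Re}(n_z-y_z)\ge|y_z|$.

**Step 1: continuation to complex counts.** Let $\phi(\theta;\nu)$ be the $N_d(m,\Sigma)$ density. For one arm, omitting the index $z$, define
$$
k(\theta)=\frac{(ne^\theta)^y\exp(-ne^\theta)}{\Gamma(y)}\qquad\text{or}\qquad k(\theta)=\frac{\Gamma(n)}{\Gamma(y)\Gamma(n-y)}\,\frac{e^{y\theta}}{(1+e^\theta)^n}.
$$
The function $H(y;\nu)=\int\prod_zk_z(\theta_z)\,\phi(\theta;\nu)\,d\theta$ is analytic on $\mathcal D$. At integer points, $L$ equals $H$ multiplied by $\prod_z y_z^{-1}$ or by $\prod_z n_z/\{y_z(n_z-y_z)\}$, respectively. These factors do not involve $\nu$.

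Put $g(y,s)=\Gamma(y+s)/\{\Gamma(y)y^s\}$. Euler's integrals give $\int e^{s\theta}k(\theta)\,d\theta=e^{s\hat\theta}G(s)$, where $G(s)=g(y,s)$ or $G(s)=g(y,s)g(n-y,-s)$.

If $\operatorname{Re}y\ge1$ and $\operatorname{Re}(y+s)\ge1$, then
$$
\log g(y,s)=\int_0^s\Big\{\frac{\Gamma'}{\Gamma}(y+x)-\log y\Big\}dx=O\Big(\frac{1+|s|^2}{|y|}\Big).\tag{2}
$$
To see this, use $(\Gamma'/\Gamma)(w)=\log w+O(1/|w|)$ for $\operatorname{Re}w\ge1$. If $|s|\le|y|/2$, the integrand is $O((1+|s|)/|y|)$. Otherwise it is $O(1+|\log|1+x/y||)$, whose average along the segment is $O(|s|/|y|)$.

Fourier inversion gives
$$
\phi(\theta;\nu)=(2\pi\mathrm i)^{-d}\int\exp\{s^T(\theta-m)+s^T\Sigma s/2\}\,ds
$$
along any translate of $\mathrm i\mathbb R^d$. Applying $\partial_\nu^\alpha$ multiplies the integrand by a monomial $h_\alpha(s)$. After differentiating, take the contour through $s_0=-\Sigma^{-1}(\hat\theta-m)=O(\log\lambda)$. Euler's integrals converge absolutely on this contour, so Fubini's theorem yields
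$$
\partial_\nu^\alpha H(y;\nu)=\phi(\hat\theta;\nu)\,E\Big[h_\alpha(s)\prod_zG_z(s_z)\Big],\qquad s=s_0+\mathrm iU,\quad U\sim N_d(0,\Sigma^{-1}).
$$
With every $G_z$ replaced by $1$, the right side is $\partial_\nu^\alpha\phi(\hat\theta;\nu)$.

Put $\sigma(y)=\sum_z|y_z|^{-1}\le d\lambda^{-\kappa}$. By (2),
$$
\Big|\prod_zG_z(s_z)-1\Big|\le C\sigma(y)(1+|s|^2)\exp\{C\sigma(y)(1+|s|^2)\}.
$$
Since $\sigma(y)(1+|s_0|^2)=o(1)$, taking Gaussian expectations gives
$$
\partial_\nu^\alpha H=\partial_\nu^\alpha\phi(\hat\theta;\nu)+\phi(\hat\theta;\nu)\,O^*(\sigma(y)),\qquad 0\le|\alpha|\le M.
$$
In particular, $H$ has no zeros in $\mathcal D$. The function $f$ is a polynomial in the ratios $\partial_\nu^\alpha H/H$, so it extends analytically to $\mathcal D$, and
$$
f(y)=q(\hat\theta)+O^*(\sigma(y)+\lambda^{-2}),\qquad q=D_v\log\phi(\,\cdot\,;\nu).\tag{3}
$$
The case $\alpha=0$ also gives
$$
L(y;\nu)\ge e^{-C\log^2\lambda}\Big/\prod_zB_z\qquad\text{for }y\in\mathcal B\cap\mathbb Z^d.\tag{4}
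$$

**Step 2: derivatives of high order.** For $v=(\dot m,\dot\Sigma)$, the quadratic polynomial $q$ has gradient $\Sigma^{-1}\dot m+\Sigma^{-1}\dot\Sigma\Sigma^{-1}(\theta-m)$. After relabeling the arms, the affine function $q_1=\partial q/\partial\theta_1$ therefore has coefficients of norm between $c$ and $C$.

Write $B=B_1$, and fix real $y_z\in[B_z,2B_z]$ for $z\ge2$. Let $\theta^\circ$ be $\hat\theta$ with its first coordinate replaced by $\log(y_1/n_1)$. By (3), the analytic function $F(y_1)=f(y)-q(\theta^\circ)$ satisfies
$$
F(w)=O^*\big(|w|^{-1}+\lambda^{-1-\kappa}+\lambda^{-\kappa}|w|/B\big).
$$

Let $1\le j\le\lambda/2$ and $y_1\in[B,2B]$. Apply Cauchy's formula for $F^{(j)}(y_1)$ on the boundary of $\{\operatorname{Re}w\ge y_1/(2j),\ |w|\le10y_1\}$. The circular arc contributes $j!\,y_1^{-j}9^{-j}O^*(\lambda^{-\kappa})$. On the vertical segment, write $w=y_1\{1/(2j)+\mathrm ix\}$ with $|x|\le10$. There $|w-y_1|^{-j-1}\le4y_1^{-j-1}e^{-cjx^2}$, so the segment contributes
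$$
j!\,y_1^{-j}\,O^*\Big(\int_{-10}^{10}\Big\{\frac{\lambda^{-1-\kappa}}{j^{-1}+|x|}+\lambda^{-\kappa}(j^{-1}+|x|)\Big\}e^{-cjx^2}dx\Big)=j!\,y_1^{-j}\,O^*(\lambda^{-\kappa}/j).
$$
Differentiating $\log y_1$ and $\log^2y_1$ explicitly, we obtain, for $y\in\mathcal B$,
$$
\frac{\partial^jf}{\partial y_1^j}=(-1)^{j-1}\frac{(j-1)!}{y_1^j}\Big\{q_1\Big(\theta_1^\circ-\sum_{i=1}^{j-1}\frac1i,\ \theta_2^\circ,\dots,\theta_d^\circ\Big)+O^*(\lambda^{-\kappa})\Big\}.
$$

As $y$ ranges over $\mathcal B$, the argument of $q_1$ ranges over a box with sides of order one, within $O(\log\lambda)$ of the origin. The maximum of $|q_1|$ on this box lies between $c/\log\lambda$ and $C\log\lambda$. Since $q_1$ is affine, $|q_1|$ is at least half its maximum on a corner box of fixed relative size. Each $\theta_z^\circ$ is bi-Lipschitz in $y_z/B_z$. Hence there is a box $\mathcal B_j\subset\mathcal B$, with sides at least $cB_z$, on which
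$$
2^{-j}\lambda^{-1}\le\frac{B^j}{(j-1)!}\Big|\frac{\partial^jf}{\partial y_1^j}\Big|\le\lambda.\tag{5}
$$

**Step 3: a difference adapted to the frequency.** Put $a_j=|t|(j-1)!/B^j$, and let $j\ge1$ be the least index with $a_j\le1/\lambda$. Since $a_i\le e^\lambda\lambda^{-\kappa i}$ for $i\le\lambda$, we have $j\le C\lambda/\log\lambda$. Also $a_j\ge1/(\lambda B)$. This follows from $|t|\ge1/\lambda$ when $j=1$, and from minimality when $j\ge2$.

The positive integer $h=\lfloor\min\{B/\lambda,\,1/(\lambda a_j)\}\rfloor$ therefore satisfies $1/(2\lambda^2)\le ha_j\le1/\lambda$. Let $\Delta$ be the composition of one forward difference of step $h$ and $j-1$ forward differences of step one, all in $y_1$. By the mean value theorem, $\Delta f(y)$ equals $h\,\partial^jf/\partial y_1^j$ at an intermediate point.

Because $h+j=o(B)$, there are at least $c\prod_zB_z$ integer points $y$ for which all arguments of $\Delta f(y)$ lie in $\mathcal B_j$. For these points, (5) gives
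$$
2^{-j-1}\lambda^{-3}\le|t\Delta f(y)|\le1.\tag{6}
$$

**Step 4: the characteristic function.** Let $\|x\|$ be the distance from $x$ to $2\pi\mathbb Z$, and let $\varphi$ be an argument of $Ee^{\mathrm itf(Y)}$. Then
$$
1-|Ee^{\mathrm itf(Y)}|=E\{1-\cos(tf(Y)-\varphi)\}\ge c\,E\|tf(Y)-\varphi\|^2 .
$$
The operator $\Delta$ is a signed sum of $2^j$ shifts and annihilates constants. By the triangle and Cauchy–Schwarz inequalities, the sum of $\|t\Delta f(y)\|^2$ over the points in (6) is at most $4^j\sum_{y\in\mathcal B\cap\mathbb Z^d}\|tf(y)-\varphi\|^2$. Combining this with (4) and (6),
$$
1-|Ee^{\mathrm itf(Y)}|\ge c\,e^{-C\log^2\lambda}\,16^{-j}\lambda^{-6}\ge e^{-C\lambda/\log\lambda}.\qquad\blacksquare
$$

## B Likelihood estimates uniform in the study sizes

**Lemma 2.** *Uniformly in the sizes and in $\nu_0,\nu\in\mathcal N$:*

*(a) for $|\alpha|\ge1$, the variable $\sup_{\nu'\in\mathcal N}|\partial^\alpha\ell(Y;\nu')|$ has bounded moments of every order under $\nu_0$;*

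*(b) $E_{\nu_0}\{\ell(Y;\nu_0)-\ell(Y;\nu)\}\ge c|\nu-\nu_0|^2$.*

*Proof.* (a) The derivative $\partial^\alpha\ell$ is a polynomial in the ratios $\partial^{\alpha'}L/L$. Each ratio is the posterior mean, given $y$, of a polynomial in $\theta$. It therefore suffices to bound posterior moments.

The conditional log-likelihood is concave in $\theta$, so the posterior density is proportional to $e^{-A_\nu(\theta)}$ with $\nabla^2A_\nu\succeq cI$. Let $\theta_\nu$ be its mode. Integration by parts gives
$$
c\,E_\nu\big(|\theta-\theta_\nu|^{2i+2}\mid y\big)\le(d+2i)\,E_\nu\big(|\theta-\theta_\nu|^{2i}\mid y\big),\qquad i\ge0.\tag{7}
$$
Thus the moments about the mode are bounded. The difference $A_\nu-A_{\nu_0}$ is quadratic with bounded coefficients, so
$$
|\theta_\nu-\theta_{\nu_0}|\le C|\nabla A_\nu(\theta_{\nu_0})|\le C(1+|\theta_{\nu_0}|).
$$
Finally, $|\theta_{\nu_0}|\le C+E_{\nu_0}(|\theta|\mid Y)$, which has bounded moments by Jensen's inequality.

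(b) Put $\pi(\theta)=\exp(-e^\theta)$ in the Poisson case and $\pi(\theta)=e^\theta/(1+e^\theta)$ in the binomial case. The statistics
$$
(1-1/n)^Y,\ \ (1-2/n)^Y,\qquad\text{respectively}\qquad \frac Yn,\ \ \frac{Y(Y-1)}{n(n-1)},
$$
are bounded by one and have conditional means $\pi(\theta)$ and $\pi(\theta)^2$. Let $\mathcal M(\nu)$ collect all the moments $E\pi(\theta_z)$ and $E\pi(\theta_z)\pi(\theta_{z'})$. This map does not depend on the sizes. By Pinsker's inequality, the divergence in (b) is at least $c|\mathcal M(\nu)-\mathcal M(\nu_0)|^2$. By compactness, it suffices to show that $\mathcal M$ and its differential are injective.

A nonzero difference of univariate normal densities changes sign at most twice, as does a nonzero directional derivative of such a density. Since $\pi$ is strictly monotone, some polynomial of degree at most two in $\pi$ has the same sign pattern. Neither function can therefore be orthogonal to $1,\pi,\pi^2$. This identifies $m_z$ and $\Sigma_{zz}$, both globally and to first order. The remaining entries are identified because
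$$
\frac{\partial}{\partial\Sigma_{zz'}}E\pi(\theta_z)\pi(\theta_{z'})=E\pi'(\theta_z)\pi'(\theta_{z'})>0,\qquad z\ne z'.\qquad\blacksquare
$$

The map $\omega\mapsto\nu_k=(o_k+X_k\beta,\Sigma(\gamma))$ is affine. By (a) and Fubini's theorem, expectations of products of log-likelihood derivatives may be differentiated under the sum. They are therefore smooth, and the Bartlett identities hold. By (b) and (C2),
$$
E_\omega\{l(\omega)-l(\omega')\}\ge cK|\omega'-\omega|^2,\qquad \mathcal I(\omega):=-K^{-1}E_\omega\nabla^2l(\omega)\succeq cI.\tag{8}
$$

Assign the *weight* $o-1$ to a coordinate of $Z$ that is a derivative of order $o$. The weight of a monomial is the sum of the weights of its factors.

**Lemma 3.** *The signed root $R$ is regular. Its polynomial $Q_i$ is homogeneous of degree $i+1$, and its monomials have weight at most $i$. Each coordinate of $K^{1/2}(\tilde\omega-\omega)$ has an expansion with the same properties, apart from the normalization of $Q_0$.*

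*Proof.* Fix a large $M$ and a small $\eta>0$. Apply Rosenthal's inequality on a grid of mesh $1/K$, and use Lemma 2(a) between the grid points. With overwhelming probability, all derivatives of $l$ of orders $1$ to $M+1$ are within $K^{1/2+\eta}$ of their expectations throughout $\Omega$. By (8),
$$
l(\omega')-l(\omega)\le CK^{1/2+\eta}|\omega'-\omega|-cK|\omega'-\omega|^2 .
$$
Both estimators therefore lie within $CK^{-1/2+\eta}$ of $\omega$.

Let $J=J_0+K^{-1/2}Z$ collect the derivatives of $l/K$ at $\omega$ of orders $1$ to $M$, and let $\Lambda_J(h)$ be the corresponding Taylor polynomial. At $h=0$, the polynomial $\Lambda_{J_0}$ has gradient zero and Hessian $-\mathcal I(\omega)$. By the implicit function theorem, for $J$ in a fixed neighborhood of $J_0$, the local maximizer $\hat h$, the constrained local maximizer and the local profile $\Lambda^*(h_1)$ depend smoothly on $J$. So does the signed root
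$$
\mathcal R(J)=\hat h_1\Big\{-2\int_0^1x\,(\Lambda^*)''(x\hat h_1)\,dx\Big\}^{1/2}.
$$

The same formula, applied to $\{l(\omega+h)-l(\omega)\}/K$, gives $K^{-1/2}R$. For $|h|\le CK^{-1/2+\eta}$, this function and $\Lambda_J$ are strongly concave, and they agree with their first two derivatives to order $K^{-(M-1)(1/2-\eta)}$. Hence $K^{-1/2}R-\mathcal R(J)$ is of that order. Taylor expansion of $\mathcal R$ at $J_0$ now gives (1), with $Q_i$ homogeneous of degree $i+1$. The term $Q_0$ is the standardized efficient score.

For the weights, expand $\mathcal R$ in powers of the gradient. The coefficients are polynomials in the derivatives of orders $o\ge3$ and depend smoothly on the Hessian. Replacing $\Lambda(h)$ by $x^2\Lambda(h/x)$ multiplies each derivative of order $o$ by $x^{2-o}$, and multiplies $\mathcal R$ by $x$. A term of degree $g$ in the gradient therefore satisfies $\sum(o-2)=g-1$, where the sum runs over its higher-order factors.

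After expansion at $J_0$, a monomial of $Q_i$ with $g$ score factors has $i+1-g$ other factors, and these satisfy $\sum(o-2)\le g-1$. Its weight is thus at most $i$. This also shows that $Q_i$ does not depend on $M$ once $M\ge i+2$. The constrained maximizer scales in the same way as $\mathcal R$, so the argument applies to it as well. $\blacksquare$

## C Proofs of the main results

### C.1 Smoothing within a cone

Let $W_1,\dots,W_K$ be independent centered vectors in $\mathbb R^D$ with uniformly bounded moments of each order. Let $Z=K^{-1/2}\sum_kW_k$ have characteristic function $\psi$. Suppose that $|a|\le C$ and $\operatorname{Var}(a^TZ)=1$.

The inequality $|Ee^{\mathrm i\xi^TW_k}|^2\le1-\operatorname{Var}(\xi^TW_k)+C|\xi|^3$ gives a constant $c_1>0$ such that
$$
|\psi(t\sqrt K(a+e))|\le e^{-Kt^2/8}\qquad\text{for }|t|\le c_1,\ |e|\le(\log K)^{-3}.\tag{9}
$$

**Lemma 4.** *Let $c_1\le t_K\le K^C$, and suppose that*
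$$
\psi(t\sqrt K(a+e))\text{ is negligible, uniformly for }c_1<|t|\le t_K,\ |e|\le(\log K)^{-3}.\tag{10}
$$
*Let $Q(x)-a^Tx$ be a real polynomial of bounded degree with coefficients $O(K^{-1/4})$. Then, for every $\eta>0$, $Ee^{\mathrm iuQ(Z)}$ is negligible uniformly for $K^\eta\le|u|\le t_K\sqrt K$.*

*Proof.* We may take $\eta<1/5$. Let $\chi$ be a smooth compactly supported function equal to one on the unit ball. Put
$$
g(x)=\chi(K^{-\eta'}x)\exp[\mathrm iu\{Q(x)-a^Tx\}],
$$
where $\eta'>0$ is so small that all derivatives of $Q(x)-a^Tx$ are $O(K^{-1/5})$ on the support of $g$. Since $|Z|\le K^{\eta'}$ with overwhelming probability, $Ee^{\mathrm iuQ(Z)}$ differs negligibly from
$$
(2\pi)^{-D}\int\hat g(\xi)\,\psi(ua+\xi)\,d\xi .
$$
On $|\xi|\le|u|(\log K)^{-3}$, the factor $\psi$ is negligible by (9) and (10), while $\hat g$ and the volume of the region are polynomially bounded.

Each differentiation of $g$ costs a factor $O(1+|u|K^{-1/5})=O(|u|K^{-\eta})$. Integration by parts therefore gives $|\hat g(\xi)|\le C_jK^{D\eta'}(|u|K^{-\eta}/|\xi|)^j$ for every $j$. For $j>D$, the remaining region contributes $O(K^{D\eta'}|u|^D(K^{-\eta}\log^3K)^j)$. This is negligible because $j$ is arbitrary. $\blacksquare$

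### C.2 Proof of Theorem 1

Let $Q=\sum_{i\le N}K^{-i/2}Q_i$, and let $W_k$ be the centered contribution of study $k$ to the likelihood derivatives occurring in $Q$. Its moments are bounded by Lemma 2. By (1), it suffices to expand the distribution of $Q(Z)$.

**Low frequencies.** Let $\kappa_j$ be the $j$th cumulant form of $W_k$, averaged over $k$. For $|\xi|\le c\sqrt K$,
$$
\log\psi(\xi)=\sum_{j=2}^{N+2}K^{-(j-2)/2}\frac{\kappa_j(\mathrm i\xi)}{j!}+O\big((1+|\xi|)^{N+3}K^{-(N+1)/2}\big).
$$
Derivatives of the remainder of any fixed order satisfy the same bound. Expand $\exp\{\mathrm iu(Q-Q_0)\}$ to order $N$, and use $E(Z^\alpha e^{\mathrm iua^TZ})=(-\mathrm i\partial)^\alpha\psi(ua)$. For a small enough $\eta>0$ and $|u|\le K^\eta$, this gives
$$
Ee^{\mathrm iuQ(Z)}=e^{-u^2/2}\Big\{1+\sum_{i=1}^NK^{-i/2}\pi_i(\mathrm iu)\Big\}+O(K^{-N/2-1/4}).\tag{11}
$$

The $\pi_i$ are real polynomials with $\pi_i(0)=0$. Their coefficients are polynomials in the averaged cumulants and in the coefficients of $Q_0,\dots,Q_i$, so they are smooth. The formal calculation is unchanged when $K^{-1/2}$, $Z$ and $u$ all change sign, so $\pi_i(-x)=(-1)^i\pi_i(x)$. Define $p_i$ by $\int e^{\mathrm iux}d(p_i\phi)(x)=\pi_i(\mathrm iu)e^{-u^2/2}$. It has the stated parity.

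The polynomial $Q_i$ enters the $i$th term of (11) only through $\mathrm iuE\{Q_i(Z^*)e^{\mathrm iua^TZ^*}\}$, where $Z^*$ is centered Gaussian with the covariance of $Z$. Consequently, for a polynomial $q$,
$$
\text{adding }q(Q_0)\text{ to }Q_i\text{ subtracts }q\text{ from }p_i\text{ and leaves }p_1,\dots,p_{i-1}\text{ unchanged}.\tag{12}
$$

**High frequencies.** For Poisson outcomes, take $\lambda=N\log K$ and let $\mathcal K$ contain all studies. For binomial outcomes, take $\lambda=\min(N\log K,n_*^{1-\varepsilon})$. Use Lemma 1 with $\kappa=\varepsilon/2$, so that its size condition holds on $\mathcal K$, and enlarge $\lambda_0$ so that $\lambda_0\ge1/c_1$.

The variable $a^TW_k$ equals $D_{v_k}\ell(Y_k;\nu_k)$, with $v_k=(X_ka_\beta,\Sigma(a_\gamma))$. Since $c\le|a|\le C$, the $v_k$ are bounded and the average of $|v_k|^2$ over $\mathcal K$ is at least $c$. Hence at least $cK^\delta$ studies in $\mathcal K$ have $|v_k|\ge c$. A perturbation with $|e|\le(\log K)^{-3}$ adds derivatives of $\ell$ with coefficients at most $\lambda^{-2}$.

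If $\lambda\ge\lambda_0$, Lemma 1 gives, for $c_1\le|t|\le e^\lambda$,
$$
|\psi(t\sqrt K(a+e))|\le\exp\{-cK^\delta e^{-C\lambda/\log\lambda}\}\le\exp(-K^{\delta/2}).
$$
Thus (10) holds with $t_K=e^\lambda$. If $\lambda<\lambda_0$, take $t_K=c_1$, for which (10) is vacuous. In both cases, $(t_K\sqrt K)^{-1}\le C(K^{-N}+\rho)$.

**Inversion.** Apply Esseen's smoothing inequality with cutoff $t_K\sqrt K$. Its integrand is the difference of the two Fourier transforms divided by $|u|$. The integrand is bounded on $|u|\le K^{-N}$, because both measures have bounded first absolute moments. The range $K^{-N}\le|u|\le K^\eta$ contributes $O(K^{-N/2-1/4}\log K)$ by (11). The rest is negligible by Lemma 4. This proves the expansion.

**The second polynomial of $R$.** We use Lawley's identity [1; 22, Section 7.4]. Consider $m$ independent observations from a model that satisfies the Bartlett identities and has nonsingular information. The formal cumulants of the signed root, computed from its polynomial expansion, are
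$$
k_1m^{-1/2}+O(m^{-3/2}),\qquad 1+k_2m^{-1}+O(m^{-3/2}),
$$
and $O(m^{-3/2})$ from the third cumulant on. This statement is algebraic and does not require Cramér's condition.

Apply it to $m$ independent replicates of the entire meta-analysis. Replication replaces $K$ by $mK$ and leaves the averaged cumulants, the $Q_i$ and hence the $p_i$ unchanged. It follows that $p_2$ is a multiple of $x$, which we write as $-b(\omega)x/2$.

Finally, Lemma 2(a) gives $ET^2=O(K^2)$, so (1) with $N=4$ yields $ET=EQ(Z)^2+O(K^{-2})$. The moment $EQ(Z)^2$ is a polynomial in $K^{-1/2}$, whose coefficients are obtained by differentiating the formal series in (11) twice at zero. The odd terms vanish by parity, and $\int x^2d(p_2\phi)=b$. $\blacksquare$

### C.3 Proof of Theorem 2

Put $\Phi_+(x)=2\Phi(x)-1$. For a regular statistic $S$ and $x\ge0$, Theorem 1 and parity give
$$
P_\omega(|S|\le x)=\Psi(x;\omega)+O(K^{-N}+\rho),\qquad \Psi=\Phi_++2\sum_{1\le i<N}K^{-i}p_{2i}\phi.\tag{13}
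$$

**Parts (i) and (iii).** By Lemma 3 and Taylor expansion of $b^*(\tilde\omega)$, the statistic $R\{1+b^*(\tilde\omega)/K\}^{-1/2}$ is regular. It has the same $Q_0$ and $Q_1$ as $R$, and its $Q_2$ has the additional term $-b^*(\omega)Q_0/2$. By (12), its second polynomial is $(b^*-b)x/2$. Now (13) with $N=2$ proves (iii), and the choice $b^*=b$ proves the first claim in (i).

With overwhelming probability, $\tilde\omega$ lies in a slightly larger compact subset of the interior of $\Omega$. On this event, the ratio of $T/E_{\tilde\omega}T$ to $T_{BC}$ is $1+O(K^{-2})$. The second claim follows because $x\phi(x)$ is bounded.

**Part (ii).** Put $N=r+1$ and $\epsilon_K=K^{-N}+\rho$. We show by induction on $j\le r$ that there is a regular statistic $R_j$, with $p_2=p_4=\dots=p_{2j}=0$, such that
$$
U_j=\Phi_+(|R_j|)+O(\epsilon_K)\quad\text{with overwhelming probability}.
$$
The induction starts with $R_0=R$.

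Let $\Psi_j$ be the expansion (13) for $R_j$. We have $|\Psi_j'|\le2\Phi_+'$ on $[0,\log K]$, and $\Psi_j-\Phi_+$ is negligible beyond $\log K$. A change of $O(\epsilon_K)$ in $\Phi_+(x)$ therefore changes $\Psi_j(x)$ by $O(\epsilon_K)$. It follows that
$$
F_j(u;\omega)=\Psi_j(x;\omega)+O(\epsilon_K)\qquad\text{whenever }u=\Phi_+(x)+O(\epsilon_K).\tag{14}
$$
This holds uniformly on interior compact sets. Hence $U_{j+1}=\Psi_j(|R_j|;\tilde\omega)+O(\epsilon_K)$ with overwhelming probability.

For $j<r$, Taylor expansion of $\Phi_+$ determines successively odd polynomials $q_i$ with smooth coefficients, beginning with $q_{j+1}=p_{2j+2}$, such that
$$
\Psi_j(x;\omega)=\Phi_+\Big(x+\sum_{j<i<N}K^{-i}q_i(x;\omega)\Big)+O(K^{-N}),\qquad 0\le x\le K^\eta,
$$
for a small $\eta>0$. Set $R_{j+1}=R_j+\sum_{j<i<N}K^{-i}q_i(R_j;\tilde\omega)$. With overwhelming probability, $|R_j|\le K^\eta$ and $R_{j+1}$ has the sign of $R_j$. By Lemma 3, $R_{j+1}$ is regular. The first of its polynomials to change is $Q_{2j+2}$, which increases by $q_{j+1}(Q_0;\omega)$. By (12), this completes the induction.

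For $j=r$ we have $\Psi_r=\Phi_+$, and (14) gives $F_r(u;\omega)=u+O(\epsilon_K)$. $\blacksquare$

### C.4 Proof of Theorem 3

Write $s=\tau^2$ and $R_{BC}=R\{1+b(\tilde\omega)/K\}^{-1/2}$.

**Regularity up to $s=0$.** The heat equation gives $\partial_sL=\partial_\beta^2L/2$, and $\partial_\beta^jL/L$ is the posterior mean of a polynomial in $y$ and $e^\theta$. The posterior mode is at most $\max\{\beta,\log(1+y)\}$, and (7) gives uniformly sub-Gaussian tails about it. Every parameter derivative of $\ell$ is therefore bounded by a polynomial in $y$, so Lemma 2(a) remains true.

Lemma 2(b) also remains true. Indeed, $\operatorname{Var}\pi(\theta)$ vanishes only at $s=0$, where its gradient is $(0,\pi'(\beta)^2)$, while $\partial_\beta E\pi(\theta)\ne0$.

Since $\zeta<1/2$, the ball of radius $CK^{-1/2+\eta}$ about the true value lies in the parameter set for small $\eta$. Thus Lemma 3 and the low-frequency calculations apply, and only the high frequencies require a new argument.

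**The score.** Completing the square gives
$$
\ell(y;\beta,s)+\log y!=\beta y+sy^2/2+G(\beta+sy,s),\qquad G(x,s)=\log E\exp(-e^{x+\sqrt sU}),
$$
where $U\sim N(0,1)$. The function $G$ is infinitely differentiable on $\mathbb R\times[0,\infty)$, and $G(x,0)=-e^x$. The right side extends the parameter derivatives of $\ell$ to real $y$, and
$$
\partial_y^j(\ell+\log y!)=s^j(\partial_x^jG)(\beta+sy,s),\qquad j\ge3.\tag{15}
$$
At $s=0$, with $\mu=e^\beta$, the scores are $\partial_\beta\ell=y-\mu$ and $\partial_s\ell=\{(y-\mu)^2-\mu\}/2$. The efficient score there is
$$
\partial_\beta\ell-\frac{2}{1+2\mu}\,\partial_s\ell=\frac{4\mu y-y(y-1)}{1+2\mu}+\text{constant}.\tag{16}
$$

**The case $\zeta<1/4$.** Multiply each coordinate of $W_k$ that contains $i\ge1$ derivatives in $s$ by $s^{i-1}$. The score coordinates are unchanged. The weight bound in Lemma 3 is preserved under products, so it also holds for $R_{BC}$. In the new coordinates, its term of order $i\ge1$ has coefficients $O(K^{-i/2}s^{-i})=O(K^{-1/4})$. Lemma 4 therefore applies once (10) is verified in these coordinates.

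Let $f(y)$ be the value of $(a+e)^TW_k$ at $Y_k=y$. Fix $j\ge3$ and let $0\le y\le j$. By (15), every rescaled coordinate has $j$th derivative $O(s^{j-1})$ in $y$. Moreover,
$$
\partial_y^j\partial_\beta\ell=O(s^j),\qquad \partial_y^j\partial_s\ell=-j\mu s^{j-1}\{1+O(s)\}.
$$
By (16), the coefficient of $\partial_s\ell$ in $a$ is bounded away from zero. The $j$th unit difference thus satisfies $c_j's^{j-1}\le|\Delta^jf(0)|\le C_js^{j-1}$.

For $c_1\le|t|\le K^2$, choose the least $j\ge3$ with $C_j|t|s^{j-1}\le1$. This index is bounded in terms of $\zeta$, and $cs^2\le|t\Delta^jf(0)|\le1$. The probabilities of $0,\dots,j$ are bounded below. Step 4 of Appendix A then gives $1-|Ee^{\mathrm itf(Y)}|\ge cs^4$.

The product over the studies is at most $\exp(-cK^{1-4\zeta})$, which proves (10) with $t_K=K^2$. The proofs of Theorems 1 and 2(i) now give $\mathcal E_K(\zeta)=O(K^{-2})$.

**The case $1/4<\zeta<1/2$.** Let $f$ be the standardized efficient score of one study. By (15), $f'''=O(s^2)$ on $[0,1/s]$. On this interval,
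$$
f(y)=f(0)+A_1y+A_2\,y(y-1)/2+O(s^2y^3),
$$
where $A_1$ and $A_2$ are continuous in $(\beta,s)$. By (16), $A_2\ne0$ and $A_1/A_2=-2e^\beta$ at $s=0$.

Choose $\beta_*$ in the interior of $I$ with $e^{\beta_*}$ rational. By the intermediate value theorem, there are $\beta_K\to\beta_*$ such that $A_1/A_2=-2e^{\beta_*}$ at $(\beta_K,K^{-\zeta})$. Take these as the true parameters. There are then numbers $t_K\to t>0$ with $t_KA_1,\,t_KA_2\in2\pi\mathbb Z$.

With probability tending to one, all counts are at most $1/s$. The sum of the cubic remainders, truncated at that level, has variance $O(Ks^4)\to0$. Hence, for some constants $\varphi_K$,
$$
t_K\sum_kf(Y_k)=\varphi_K+o_p(1)\pmod{2\pi}.
$$
Also $\sqrt KR_{BC}=\sum_kf(Y_k)+Q_1(Z)+o_p(1)$. By the central limit theorem, $Q_1(Z)$ converges in distribution to a quadratic form in a centered Gaussian vector. Its characteristic function $\psi_*(x)=\prod_i(1-2\mathrm i\mu_ix)^{-1/2}$, with real $\mu_i$, has no real zeros. For every fixed integer $j\ge1$,
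$$
E\cos(jt_K\sqrt KR_{BC})=\operatorname{Re}\{e^{\mathrm ij\varphi_K}\psi_*(jt)\}+o(1).\tag{17}
$$

Suppose that $\mathcal E_K(\zeta)=o(K^{-1/2})$ along a subsequence. The left side of (17) depends only on the distribution of $|R_{BC}|$. On a fixed interval $[0,x_0]$, the cosine has total variation $O(\sqrt K)$, so integration by parts replaces that distribution by the half-normal with error $o(1)$. Applying the Riemann–Lebesgue lemma and then letting $x_0\to\infty$ shows that the left side tends to zero.

Pass to a further subsequence on which $\varphi_K\to\varphi$ modulo $2\pi$. Put $w(x)=\arg\psi_*(x)=\frac12\sum_i\arctan(2\mu_ix)$. Then
$$
j\varphi+w(jt)\in\pi/2+\pi\mathbb Z\qquad\text{for all }j\ge1 .
$$
Since $w$ converges at infinity, subtracting consecutive relations gives $\varphi\in\pi\mathbb Z$. Hence $w(jt)$ is eventually equal to a constant in $\pi/2+\pi\mathbb Z$. By Rolle's theorem, the rational function $w'$ has infinitely many zeros, so $w$ is constant. This contradicts $w(0)=0$. $\blacksquare$

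### C.5 Proof of Proposition 1

The statistic is a function of $(N_1,\dots,N_n)$, where $N_y$ is the number of studies with $y$ events. By Chebyshev's inequality, with probability at least $1/2$, each $N_y$ is within $\sqrt{nK}$ of its mean. This event contains at most $C_nK^{n/2}$ values of the vector, so one of them has probability at least $c_nK^{-n/2}$. $\blacksquare$

### C.6 Proof of Corollary 1

The coverage formula is Theorem 2(iii) with $b^*=2$. The coefficient $b_n$ is a fixed continuous function of finitely many joint moments of the ratios
$$
\partial^\alpha L/L=E\{H_\alpha(\theta)\mid Y\},\qquad H_\alpha=\partial_\nu^\alpha\phi(\theta;\nu)/\phi(\theta;\nu).
$$
As $n\to\infty$, the value of $\theta$ can be estimated consistently from $Y$. Approximating $H_\alpha$ by bounded continuous functions shows that $E\{H_\alpha(\theta)\mid Y\}-H_\alpha(\theta)\to0$ in $L^2$. All moments are bounded, so the convergence holds in every $L^q$ with $q<\infty$.

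Hence $b_n$ converges to Lawley's coefficient for a normal mean with unknown variance. That coefficient is $3/2$ [6]. $\blacksquare$
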